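# A short proof of the partition formula for contaminated Gibbs-type priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contaminated Gibbs-type prior mixes a Gibbs-type random probability measure with a fixed diffuse distribution. Inference under this model rests on a theorem of Camerlenghi, Corradin and Ongaro, which gives the law of the induced random partition as a binomial expectation. We prove the theorem in full generality by conditioning once, on the components that generate the observations. The conditional probability of a partition is a constant times a product of two independent random variables, and its mean is the required formula. No expansion of moments, infinitesimal argument or enumeration is needed. The proof also applies when the Gibbs-type component is replaced by an arbitrary random probability measure.

**Keywords:** Bayesian nonparametrics; contamination; exchangeable random partitions; Gibbs-type priors; singletons.

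## 1 Introduction

Much of the tractability of the Dirichlet process (Ferguson, 1973) and of the Pitman–Yor process (Pitman and Yor, 1997) comes from the explicit law of the ties in a sample. Gibbs-type priors (Gnedin and Pitman, 2005; De Blasi et al., 2015) retain this feature in a larger class. To describe data with unusually many values seen only once, Camerlenghi, Corradin and Ongaro (2021), henceforth CCO, proposed the prior $\tilde p=\beta\tilde q+(1-\beta)P_0$, with $\tilde q$ of Gibbs type and $P_0$ diffuse. Their Theorem 1 gives its exchangeable partition probability function (EPPF), from which they derive prediction rules and sampling algorithms.

The proof in CCO (Section A.2) writes the EPPF as an integral of mixed moments of infinitesimal increments of $\tilde p$. It expands a binomial power for each block, discards terms of higher order with respect to a dominating measure, and integrates the others. It then groups and counts the surviving terms, and recognizes their sum as a binomial expectation. Here we construct the binomial variable together with the sample, so that the formula appears as an expectation from the start. None of those steps is then required.

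The ingredients are not new. After stating their theorem, CCO introduce the Bernoulli indicators used below, in their equation (7). They note that repeated values must come from $\tilde q$, and that the uncontaminated observations follow the Gibbs-type mechanism. Isolating indices of a partition independently is known as *erosion* in fragmentation theory (Bertoin, 2001; Berestycki, 2002). Separating singletons according to whether they come from atoms or from a diffuse part underlies the classical formula for the paintbox of Kingman (1978). See Schweinsberg (2000), Bassetti and Ladelli (2019, Section 3.1) and, for several populations, Franzolini et al. (2025). The contribution of this note is to turn these observations into a complete proof through a single factorization, identity (4) below, which also avoids the paintbox formula.

## 2 Contaminated Gibbs-type priors

Let $\mathbb X$ be a Polish space with its Borel $\sigma$-field. A *sample* from a random probability measure on $\mathbb X$ is a finite family of variables that, given the measure, are independent with that distribution. A sample $X_{1:n}=(X_1,\dots,X_n)$ *induces* the partition of $\{1,\dots,n\}$ in which $i$ and $j$ share a block exactly when $X_i=X_j$. By exchangeability, the probability of inducing a specified partition depends only on its block sizes $n_1,\dots,n_k$. This function of the sizes is the EPPF.

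Write $(a)_r=a(a+1)\cdots(a+r-1)$, with $(a)_0=1$. A Gibbs-type prior is a discrete random probability measure $\tilde q$ whose atoms are drawn i.i.d. from a diffuse law $Q_0$, independently of their masses, and whose EPPF is

$$
V_{n,k}\prod_{j=1}^k(1-\sigma)_{n_j-1}. \tag{1}
$$

Here $\sigma<1$, and the weights $V_{n,k}\ge0$ satisfy $V_{1,1}=1$ and $V_{n,k}=(n-\sigma k)V_{n+1,k}+V_{n+1,k+1}$ for $1\le k\le n$. As in CCO, we set $V_{0,0}=1$, so that (1) also holds for the empty sample.

**Definition 1** (CCO). Given a Gibbs-type prior $\tilde q$, a diffuse probability measure $P_0$ on $\mathbb X$ and $\beta\in(0,1)$, the associated *contaminated Gibbs-type prior* is

$$
\tilde p=\beta\tilde q+(1-\beta)P_0. \tag{2}
$$

No relation between $P_0$ and $Q_0$ is assumed.

**Example 1** (Contaminated Pitman–Yor process). This is the case $\sigma\in[0,1)$, $\vartheta>-\sigma$ and

$$
V_{n,k}=\frac{\prod_{i=1}^{k-1}(\vartheta+i\sigma)}{(\vartheta+1)_{n-1}},\qquad 1\le k\le n.
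$$

## 3 Random partition and prediction

Fix a partition $\pi$ of $\{1,\dots,n\}$ into $k$ blocks of sizes $n_1,\dots,n_k$. Let $m_1=\#\{j:n_j=1\}$ be the number of its singletons.

**Theorem 1** (CCO, Theorem 1). *A sample $X_{1:n}$ from the contaminated Gibbs-type prior (2) induces $\pi$ with probability*

$$
\Pi_k^{(n)}(n_1,\dots,n_k)=\beta^{\,n-m_1}\;\mathbb E\big[V_{n-\bar M,\,k-\bar M}\big]\prod_{j=1}^k(1-\sigma)_{n_j-1}, \tag{3}
$$

*where $\bar M\sim\mathrm{Binom}(m_1,1-\beta)$.*

The whole proof is in Section A.1 of the Appendix, and it explains each factor of (3). The power $\beta^{n-m_1}$ is the probability that no index outside the singletons of $\pi$ is contaminated, that is, drawn from $P_0$. The variable $\bar M$ counts the contaminated indices among the singletons. Deleting them leaves a partition whose probability is given by (1).

The Gibbs form enters only in that last evaluation, so the same argument gives a general rule.

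**Proposition 1.** *In (2), let $\tilde q$ be any random probability measure on $\mathbb X$, discrete or not. Let $\Phi$ be its EPPF, with value $1$ on the empty list. If the singletons of $\pi$ are listed last, then a sample from $\tilde p$ induces $\pi$ with probability*

$$
\beta^{\,n-m_1}\,\mathbb E\big[\Phi(n_1,\dots,n_{k-\bar M})\big],\qquad \bar M\sim\mathrm{Binom}(m_1,1-\beta).
$$

Returning to the Gibbs-type case, the probability of a new value can also be read off without manipulating binomial sums. It is the first weight in Proposition 3 of CCO.

**Proposition 2.** *In the setting of Theorem 1, suppose that $\pi$ has positive probability, and let $X_{n+1}$ be a further observation. Then, with $\bar M\sim\mathrm{Binom}(m_1,1-\beta)$,*

$$
\mathbb P\big(X_{n+1}\notin\{X_1,\dots,X_n\}\mid X_{1:n}\text{ induces }\pi\big)
=1-\beta+\beta\,\frac{\mathbb E[V_{n+1-\bar M,\,k+1-\bar M}]}{\mathbb E[V_{n-\bar M,\,k-\bar M}]}.
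$$

The conditioning here is on the partition alone. When $P_0\ne Q_0$, the observed values carry further information about which observations are contaminated. The two propositions are proved in Sections A.2 and A.3.

**Example 2** (Contaminated Pitman–Yor process, continued). For $\vartheta\ne0$, the weights of Example 1 equal $\prod_{i=0}^{k-1}(\vartheta+i\sigma)/(\vartheta)_n$, an expression that also covers $V_{0,0}$. Thus (3) becomes

$$
\prod_{j=1}^k(1-\sigma)_{n_j-1}\sum_{m=0}^{m_1}\binom{m_1}{m}\beta^{n-m}(1-\beta)^m\,
\frac{\prod_{i=0}^{k-m-1}(\vartheta+i\sigma)}{(\vartheta)_{n-m}},
$$

in agreement with equation (10) of CCO.

## 4 Discussion

Apart from the computation in CCO, the nearest route to Theorem 1 that we know goes through the paintbox formula (Schweinsberg, 2000; Bassetti and Ladelli, 2019). Consider a fixed distribution with atoms of masses $w_1,w_2,\dots$ and diffuse mass $w_0$, and list the $r=k-m_1$ non-singleton blocks first. The formula gives the probability of $\pi$ as

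$$
\sum_{\ell=0}^{m_1}\binom{m_1}{\ell}w_0^{\,m_1-\ell}
\sum_{j_1,\dots,j_{r+\ell}\ \text{distinct}}
w_{j_1}^{n_1}\cdots w_{j_r}^{n_r}\,w_{j_{r+1}}\cdots w_{j_{r+\ell}}.
$$

One can substitute the masses of $\tilde p$, extract the powers of $\beta$, and identify the mean of each inner series with (1) by applying the formula again to $\tilde q$. But the quoted formula already contains the separation and counting of the singletons. A self-contained proof along these lines must therefore do that work, and must also introduce and then eliminate the series over atoms.

The proof below never refers to the atoms of $\tilde q$. It uses only formula (1), the diffuseness of $P_0$, and independence. It needs neither the recurrence for the weights nor any distinction between positive, zero and negative $\sigma$.

## References

Bassetti, F. and Ladelli, L. (2019). Clustering structure for species sampling sequences with general base measure. arXiv:1908.10727.

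Berestycki, J. (2002). Ranked fragmentations. *ESAIM: Probability and Statistics* 6, 157–175.

Bertoin, J. (2001). Homogeneous fragmentation processes. *Probability Theory and Related Fields* 121, 301–318.

Camerlenghi, F., Corradin, R. and Ongaro, A. (2021). Contaminated Gibbs-type priors. arXiv:2108.11997. Journal version in *Bayesian Analysis*, doi:10.1214/22-BA1358. All numbering and comparisons here refer to the arXiv version of August 2021.

De Blasi, P., Favaro, S., Lijoi, A., Mena, R. H., Prünster, I. and Ruggiero, M. (2015). Are Gibbs-type priors the most natural generalization of the Dirichlet process? *IEEE Transactions on Pattern Analysis and Machine Intelligence* 37, 212–229.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Annals of Statistics* 1, 209–230.

Franzolini, B., Lijoi, A., Prünster, I. and Rebaudo, G. (2025). Multivariate species sampling models. arXiv:2503.24004.

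Gnedin, A. and Pitman, J. (2005). Exchangeable Gibbs partitions and Stirling triangles. *Zapiski Nauchnykh Seminarov POMI* 325, 83–102.

Kingman, J. F. C. (1978). The representation of partition structures. *Journal of the London Mathematical Society (2)* 18, 374–380.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Annals of Probability* 25, 855–900.

Schweinsberg, J. (2000). Coalescents with simultaneous multiple collisions. *Electronic Journal of Probability* 5, paper 12, 1–50.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Let $Y_{1:n}$ be a sample from $\tilde q$, let $W_{1:n}$ be i.i.d. from $P_0$, and let $J_{1:n}$ be i.i.d. $\mathrm{Bern}(\beta)$, with $(\tilde q,Y_{1:n})$, $W_{1:n}$ and $J_{1:n}$ independent. Set $X_i=Y_i$ if $J_i=1$, and $X_i=W_i$ otherwise. Given $\tilde q$, the $X_i$ are i.i.d. from $\tilde p$, so we may work with this sample. Since $P_0$ is diffuse, $W_i$ almost surely differs from each $X_j$ with $j\ne i$, being independent of it. Hence every index with $J_i=0$ is almost surely a singleton of the induced partition.

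Let $S$ be the set of the $m_1$ indices that are singletons of $\pi$, and put $\bar M=\sum_{i\in S}(1-J_i)\sim\mathrm{Binom}(m_1,1-\beta)$. Up to a null event, $X_{1:n}$ induces $\pi$ if and only if

- (a) $J_i=1$ for every $i\notin S$, and
- (b) $(Y_i:J_i=1)$ induces the restriction of $\pi$ to $\{i:J_i=1\}$.

Under (a), this restriction is $\pi$ with $\bar M$ singletons deleted. It has $n-\bar M$ elements and $k-\bar M$ blocks, and the deletion leaves the product in (1) unchanged because $(1-\sigma)_0=1$. Given $J_{1:n}$, the family in (b) is a sample from $\tilde q$, possibly empty, so (1) yields

$$
\mathbb P(X_{1:n}\text{ induces }\pi\mid J_{1:n})
=\Big(\prod_{i\notin S}J_i\Big)\;V_{n-\bar M,\,k-\bar M}\;\prod_{j=1}^k(1-\sigma)_{n_j-1}. \tag{4}
$$

The first factor has mean $\beta^{n-m_1}$ and is independent of $\bar M$, which involves only the $J_i$ with $i\in S$. Taking expectations gives (3). $\square$

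### A.2 Proof of Proposition 1

The construction in Section A.1 and conditions (a) and (b) are valid for any $\tilde q$. Under (a), the conditional probability of (b) given $J_{1:n}$ is $\Phi(n_1,\dots,n_{k-\bar M})$. This replaces the last two factors of (4), and we take expectations as before. $\square$

### A.3 Proof of Proposition 2

Apply Theorem 1 to $\pi$ with the singleton $\{n+1\}$ added. The power of $\beta$ and the product over blocks in (3) do not change. The binomial variable can be taken to be $\bar M+1-J_{n+1}$, where $J_{n+1}\sim\mathrm{Bern}(\beta)$ is independent of $\bar M$. The expectation in (3) therefore becomes

$$
(1-\beta)\,\mathbb E[V_{n-\bar M,\,k-\bar M}]+\beta\,\mathbb E[V_{n+1-\bar M,\,k+1-\bar M}].
$$

Dividing the probability of the enlarged partition by that of $\pi$ gives the result. $\square$
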